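# The Additive Cost of Start Times in Resource Constrained Scheduling

Claude

*Autonomous unpublished manuscript*

**Mathematics Subject Classification:** 90B35, 68W25, 68Q17, 90C27

**Keywords:** resource constrained scheduling, start times, additive approximation, bin packing, matching, discrepancy

## Abstract

Unit jobs with start times and rational resource requirements are to be scheduled on $m$ processors under $s$ resource constraints. We ask how small the difference between the computed makespan and the optimum $C_{opt}$ can be made in polynomial time. Assuming $P\ne NP$, we determine the exponent of this difference for all fixed $m\ge2$ and $s\ge1$. For two processors and one resource we achieve the additive error $O(C_{opt}^{1/3}\log C_{opt})$. For two processors and any number of resources we achieve $O(\sqrt{C_{opt}})$, and for one resource and any number of processors $O(\sqrt{C_{opt}\log m})$. Conversely, for every $\epsilon>0$ the error $C_{opt}^{1/3-\epsilon}$ is NP-hard to achieve in the first case, and $C_{opt}^{1/2-\epsilon}$ is NP-hard to achieve once a second resource or a third processor is present. If both are present, the exponent is 1. In particular, start times raise the additive error of bin packing from at most logarithmic to $C_{opt}^{1/2-o(1)}$, unless $P=NP$.

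## 1 Introduction

We consider the scheduling problem studied by Srivastav and Stangier [20]. There are $n$ jobs of unit length, $m$ identical processors and $s$ renewable resources. Job $j$ has a start time $r_j\in\{1,2,\dots\}$, before which it cannot run. It needs one processor and a rational amount of each resource. After scaling, one unit of each resource is available at any time, and all requirements lie in $[0,1]$. A schedule assigns an integer time to every job, subject to these constraints. Its length is the last time used, and $C_{opt}$ denotes the minimum length. In the notation of [5] the problem is $Pm|\mathrm{res}\,s\cdot\cdot,\,r_j,\,p_j=1|C_{\max}$.

If all start times are equal, the following is known.

- For $m=2$ the problem is solved exactly by a maximum matching (Garey and Johnson [9]).
- For $s=1$ and no processor bound it is bin packing. Karmarkar and Karp [14] obtained the additive error $O(\log^2C_{opt})$, and Hoberg and Rothvoss [13] improved this to $O(\log C_{opt})$. A recent preprint [16] shows that every constant additive error is NP-hard to achieve.
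- For $s=2$ and no processor bound there is no asymptotic approximation scheme, unless $P=NP$ (Woeginger [22], with a correction by Ray [17]).

With start times, Srivastav and Stangier [20] gave a factor 2 approximation and showed that factors below $3/2$ are NP-hard. Their hard instances have optimum 2, and for long schedules they later obtained factors close to 1 [21]. Both algorithms require that logarithmically many jobs always fit into one time slot. They also point out in [20] that the matching based method of Röck and Schmidt [18] breaks down, because start times make the two-processor problem NP-hard. By a result of Błażewicz, Barcelo, Kubiak and Röck [4] this holds even for one resource. For the related strip packing problem with start times and widths bounded from below, Augustine, Banerjee and Irani [1] gave an asymptotic approximation scheme.

These results leave room for an algorithm that loses only one time slot on two processors, or only $O(\log C_{opt})$ slots with one resource. So we ask: *how many time slots does a polynomial-time algorithm have to lose because of the start times?*

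An algorithm has *additive error* $f(C_{opt})$ if it always returns a schedule of length at most $C_{opt}+f(C_{opt})$. Our answer is the following.

**Theorem 1.1** *Fix $m\ge2$ and $s\ge1$, and let $\alpha=\alpha(m,s)$ be given by the table.*

| processors | resources | $\alpha$ | additive error achieved |
|---|---|---|---|
| $m=2$ | $s=1$ | $1/3$ | $O(C_{opt}^{1/3}\log C_{opt})$ |
| $m=2$ | $s\ge2$ | $1/2$ | $O(\sqrt{C_{opt}})$ |
| $m\ge3$ | $s=1$ | $1/2$ | $O(\sqrt{C_{opt}\log m})$ |
| $m\ge3$ | $s\ge2$ | $1$ | $m\,C_{opt}$ |

*(a) The error in the last column is achieved in deterministic polynomial time. In the second row $s$ may be part of the input, and in the third row $m$ may be part of the input.*

*(b) Unless $P=NP$, no polynomial-time algorithm has additive error $C_{opt}^{\alpha-\epsilon}$, for any $\epsilon>0$.*

*(c) Unless $NP\subseteq\bigcap_{\delta>0}DTIME(2^{N^\delta})$, there is a constant $c$ such that no polynomial-time algorithm has additive error $C_{opt}^{\alpha}/\log^c(2C_{opt})$.*

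The last row is in the spirit of [22, 17] and is included to complete the classification. In the first three rows we know of no earlier polynomial lower bound, and of no earlier algorithm with these errors. The algorithms need no assumption on the resource bounds. The hard instances have large requirements, so (b) and (c) do not concern the range of large resource bounds treated in [20, 21]. In the third row all their requirements exceed $1/4$. They are therefore ordinary bin packing instances with start times.

The main new steps are the rounding procedure behind the exponent $1/3$ and the reductions. Several ingredients are taken from earlier work.

- Repeated rounding by linear algebra goes back to Beck and Fiala [2], and rounding by successive halving to Lovász, Spencer and Vesztergombi [15].
- Merging two matchings by cutting their alternating cycles is used for budgeted matchings by Grandoni and Zenklusen [11] and by Chekuri, Vondrák and Zenklusen [7].
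- Section 3.2 adapts the iteration of [14]. As in [1], sizes are grouped separately for each class of start times.
- The shifting step in Section 3.3 is related to the connection between bin packing and the discrepancy of permutations found by Eisenbrand, Pálvölgyi and Rothvoß [8].

Polynomial time refers to the Turing machine model, and logarithms are binary.

## 2 Profiles and Fractional Schedules

### 2.1 The Profile of a Partition

Number the jobs so that $r_1\le\dots\le r_n$. A *batch* is a non-empty set of jobs that can run simultaneously. Its *leader* is its job of largest index. In a batch of two jobs the other job is the *follower*. The *profile* of a family of batches is the function

$$Z(t)=\text{number of batches with leader}\ \ge t,\qquad t=1,\dots,n.$$

**Lemma 2.1** *Given a partition of the jobs into batches, the shortest schedule that runs these batches at distinct times has length $\max_t\,(r_t-1+Z(t))$. It can be found in polynomial time.*

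**Proof.** The $Z(t)\ge1$ batches with leader at least $t$ need distinct times not before $r_t$. Conversely, run the batches in the order of their leaders, each as early as possible. Let $t$ be the last leader that runs exactly at its start time. No idle time follows it, so the length is $r_t-1+Z(t)$. □

Since $n\le mC_{opt}$, the partition into singletons gives the last row of Theorem 1.1 (a).

If the batches carry masses $x_B\ge0$, let $Z_x(t)$ be the total mass of the batches with leader at least $t$. By Lemma 2.1 the linear program

$$\min\Big\{C\ ;\ \sum_{B\ni j}x_B=1\ \ \forall j,\quad r_t-1+Z_x(t)\le C\ \ \forall t,\quad x\ge0\Big\}\tag{1}$$

has value at most $C_{opt}$. Hence it suffices to round a fractional solution so that its profile increases only a little, for all $t$ simultaneously.

### 2.2 Partial Rounding

**Lemma 2.2** *Let $Q_1,\dots,Q_q$ be rational polytopes given by inequalities. Suppose we are given a rational point $y\in Q_1\times\dots\times Q_q$ and $p$ rational linear forms. In polynomial time one can find a point of the product at which the forms have the same values as at $y$, and all but at most $p$ of whose components are vertices of their polytopes.*

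**Proof.** Take a vertex of the polytope cut out of the product by the $p$ equations. Suppose that $p+1$ of its components are not vertices. Each of them can be moved in both directions along some line, and a non-trivial combination of these moves preserves all $p$ forms. This is a contradiction. □

We iterate such steps $O(\log n)$ times, always with integer coefficient matrices of polynomial encoding length. A step multiplies the common denominator by a subdeterminant, so all numbers keep polynomial length.

## 3 Approximation Algorithms

### 3.1 Two Processors

For $m=2$ the batches of size two form a graph on the jobs, and partitions into batches correspond to matchings. We first show how to average two matchings.

**Lemma 3.1** *Let $M_0,M_1$ be matchings in a graph, $N=|M_0|+|M_1|$, and let $E_1\supseteq E_2\supseteq\cdots$ be sets of edges. In polynomial time one can find a matching $M$ such that for all $t$*

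$$|M\cap E_t|\ge\tfrac12\big(|M_0\cap E_t|+|M_1\cap E_t|\big)-O(\sqrt N).$$

**Proof.** Keep the edges of $M_0\cap M_1$. The other edges of $M_0\cup M_1$ form alternating paths and cycles. List them component by component, in their order along each component. Give every listed edge a number $\lambda_e$, initially $1/2$. The *value* of $e$ is $\lambda_e$ if $e\in M_1$, and $1-\lambda_e$ if $e\in M_0$. We maintain a partition of the list into intervals, called pieces, on which $\lambda$ is constant. Initially there is one piece.

**Algorithm MERGE.** While the number $N'$ of edges with $0<\lambda_e<1$ is positive, do the following.

1. Put $\ell=\lceil\sqrt{N'}\rceil$. With at most $N'/\ell$ cuts, divide the fractional pieces into pieces of at most $\ell$ edges.
2. Order the fractional edges so that every $E_t$ meets them in an initial segment. Form consecutive groups of $2\ell$ edges, leaving fewer than $2\ell$ at the end.
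3. Apply Lemma 2.2 with one factor $[0,1]$ for each fractional piece, preserving the total value of each group.

After a round at most $N'/(2\ell)$ pieces, and hence at most $N'/2$ edges, are fractional. The value of each $E_t$ changes by at most $2\ell$. Summing over the rounds, both the number of cuts and the change of each $E_t$ are $O(\sqrt N)$.

Finally take the edges of value 1. If two of them are adjacent, they have different numbers $\lambda_e$. A component without a cut contains no such pair, and a component with $c\ge1$ cuts contains at most $c+1\le2c$. Deleting $O(\sqrt N)$ edges therefore leaves a matching. □

**Theorem 3.2** *For $m=2$ and any number of resources, a schedule of length $C_{opt}+O(\sqrt{C_{opt}})$ can be found in polynomial time.*

**Proof.** Let $E_t$ be the set of edges with both ends at least $t$. The profile of a matching $M$, completed by singletons, is $n-t+1-|M\cap E_t|$. Minimize $\max_t(r_t+n-t-x(E_t))$ over the convex hull of the matchings, and write the minimizer $x$ as a convex combination of at most $n^2$ matchings. Both steps take polynomial time [12], and the minimum is at most $C_{opt}$.

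Choose $L$ with $n^3\le2^L<2n^3$. Round the coefficients down to multiples of $2^{-L}$ and give the deficit to the empty matching. We get a list of $2^L$ matchings in which the average of $|M\cap E_t|$ is at least $x(E_t)-1$.

Given a list of $2^i$ matchings, divide it into pairs and place each pair in its own copy of the graph. Apply Lemma 3.1 once, to the disjoint union of these copies. The result is a list of $2^{i-1}$ matchings, and each average decreases by at most

$$O(\sqrt{2^in})/2^{i-1}=O(\sqrt{n/2^i}).$$

The sum over $i=L,\dots,1$ is $O(\sqrt n)$. Lemma 2.1 and $n\le2C_{opt}$ finish the proof. □

**Remark.** Splitting each slot of an $m$-processor schedule into $\lceil m/2\rceil$ slots gives a two-processor schedule that respects the start times. So for arbitrary $m\ge 2$ and $s$ we obtain the length $\lceil m/2\rceil C_{opt}+O(\sqrt n)$. Up to the additive term, the guarantee of Röck and Schmidt [18] survives start times.

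### 3.2 One Resource

We call the requirement $a_j$ of job $j$ its *size*.

**Theorem 3.3** *For $s=1$ and any $m\ge2$, a schedule of length $C_{opt}+O(\sqrt{C_{opt}\log m})$ can be found in polynomial time.*

We may assume $m\le n$. Put $L=\lfloor\log m\rfloor+1$. The *weight* of job $j$ is $w_j=\max(a_j,1/m)$, and its *class* is the $i\in\{0,\dots,L-1\}$ with $2^{-i-1}<w_j\le2^{-i}$. Every non-empty set of weight at most 1 is a batch. Hence Next Fit packs jobs of total weight $w$ into at most $2w+1$ batches.

A *pattern* is a non-empty multiset of at most $m$ jobs with total size at most 1. Its weight is at most 2. A *fractional packing* of a set $J$ of jobs assigns masses to patterns over $J$ so that every job of $J$ is covered exactly once, counting multiplicities. Leaders and profiles are defined as before. If the total mass is $V$, then $J$ has weight at most $2V$.

**Lemma 3.4** *Let $x$ be a fractional packing of $J$ with mass $V\ge256L$. In polynomial time one can find disjoint batches in $J$, with profile $Z$, and a fractional packing $x'$ of the remaining jobs of $J$ with mass at most $V/2$, such that for all $t$*

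$$Z(t)+Z_{x'}(t)\le Z_x(t)+O(\sqrt{VL}).$$

**Proof.** Put $k=\sqrt{VL}$, so that $L\le k\le V/16$. The patterns led by any one job have mass at most 1. We can therefore divide $\{1,\dots,n\}$ into $P\le V/k+1$ intervals, called *windows*, such that the patterns with leader in any one window have mass at most $k+1$. Note that $PL\le2k$.

For every window and class $i$, sort the corresponding jobs of $J$ by non-increasing size. Divide them into groups of $16\cdot2^i$ jobs, the last group possibly being smaller. A full group has weight in $(8,16]$, so there are at most $V/4+PL$ groups.

On the support of $x$, take a basic solution $\hat x\ge0$ of the equations which preserve the total coverage of every group and the mass with leader in every window. Its support has size at most

$$V/4+PL+P\le V/4+4k\le V/2.$$

The first groups of all windows and classes have total weight at most $16PL\le32k$. Pack them into at most $64k+1$ batches.

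If a group $g$ has a successor $g^+$ in its window and class, regard every occurrence of a job of $g$ in a pattern as a place for one job of $g^+$. If $g$ has no successor, delete these occurrences. Under $\hat x$ the places for $g^+$ have mass $|g|\ge|g^+|$. Take $\lfloor\hat x_B\rfloor$ copies of each pattern $B$ and fill their places with distinct jobs as far as possible. The non-empty copies are batches.

Suppose that $u\ge0$ jobs of $g^+$ are left. The fractional parts $\hat x_B-\lfloor\hat x_B\rfloor$ provide places for $g^+$ of integer mass $v\ge u$. For $\theta\in(0,1]$, put the $\lceil\theta v\rceil$-th remaining job into all these places, or leave them empty if there is no such job. Use the same $\theta$ for all groups, average over $\theta$, and drop empty patterns. There are at most $n+1$ different outcomes, and every remaining job is covered exactly once. This defines $x'$. Its mass is at most the size of the support of $\hat x$.

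No leader has moved to a later window. Thus, if $t_0$ is the first index in the window of $t$,

$$Z(t)+Z_{x'}(t)\le Z_{\hat x}(t_0)+64k+1=Z_x(t_0)+64k+1\le Z_x(t)+65k+2.\qquad\square$$

**Proof of Theorem 3.3.** For fixed $m$ the program (1) has polynomial size. For general $m$ we use the ellipsoid argument of [14]. The equations of (1) may be relaxed to "$\ge1$", because jobs can be deleted from batches. The dual is then

$$\max\Big\{\sum_jy_j+\sum_t(r_t-1)u_t\ ;\ \sum_tu_t=1,\quad y(B)\le\sum_{t\le\max B}u_t\ \ \forall B,\quad y,u\ge0\Big\},$$

to which we add the implied constraints $y_j\le1$. For each leader, separation is a knapsack problem with a cardinality bound, and this problem has a fully polynomial approximation scheme [6]. If the scheme with accuracy $1/n$ finds no violated constraint, then $((1-1/n)y,u)$ is feasible, and its objective value is smaller by at most 1. The ellipsoid method therefore yields a solution of (1) with polynomial support and $C\le C_{opt}+2$.

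This solution has mass at most $C_{opt}+2$. Apply Lemma 3.4 until the mass $V$ is below $256L$. Then pack the remaining jobs into at most $4V+1\le64\sqrt{VL}+1$ batches. The mass is at least halved in every step, so the errors sum to $O(\sqrt{C_{opt}L})$. Lemma 2.1 completes the proof. □

### 3.3 Two Processors and One Resource

**Theorem 3.5** *For $m=2$ and $s=1$, a schedule of length $C_{opt}+O(n^{1/3}\log n)$ can be found in polynomial time.*

Here is an outline. We divide the jobs by index and size into about $n^{2/3}$ cells. For most pairs we forget the partners and remember only the role of each job. The choice of roles within one cell is described by an integral polytope, and the cells are coordinated by Lemma 2.2. In the end new partners are found by bipartite matching.

Call a job *small* if $a_j\le1/2$, and *large* otherwise. Let $\prec$ be a linear order by increasing $|a_j-1/2|$, in which large jobs precede small jobs in case of a tie. Two small jobs always form a batch, and two large jobs never do. A small job $p$ and a large job $q$ form a batch if and only if $q\prec p$.

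Put $k=\lceil n^{1/3}\rceil$ and $\Delta=36(1+\log k)$. Divide $\{1,\dots,n\}$ into at most $k$ intervals of at most $k^2$ jobs, again called windows. Divide each window along $\prec$ into at most $k$ *cells* of at most $k$ jobs. A batch is

- *local*, if it consists of a small and a large job of the same cell;
- *near*, if it is any other pair within one window;
- *far*, if it is a pair meeting two windows or a singleton.

A job in a non-local batch has one of four *roles*: near leader, near follower, far leader or far follower.

Let $x$ be an optimal solution of (1). Let $y_{j\rho}$ be the mass of the batches in which $j$ has role $\rho$, and put $y_B=x_B$ for local $B$. Then

$$\sum_\rho y_{j\rho}+\sum_{B\ni j,\ B\text{ local}}y_B=1\qquad\text{for all }j.\tag{2}$$

Let $z_j(y)$ be the sum of those terms of (2) in which $j$ is the leader. Thus $Z_x(t)=\sum_{j\ge t}z_j(y)$.

Each window has eight *chains*. For every role $\rho$ there is one chain listing the small jobs of the window and one listing its large jobs. In these chains job $j$ has the value $y_{j\rho}$. The chains are ordered as follows.

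- For a far role, large jobs are listed in the order $\prec$ and small jobs in the reverse order. So sizes are non-decreasing along the chain.
- For a near role, the cells come in the same order as for a far role. Within a cell the jobs are listed by decreasing index for the leader role, and by increasing index for the follower role.

**Lemma 3.6** *In polynomial time one can find a $0$–$1$ solution $y'$ of (2) such that*

*(a) the sums of $y$ and $y'$ over any initial segment of any chain differ by at most $\Delta$;*

*(b) $\sum_{j\ge t}z_j(y')\le Z_x(t)+5k\Delta$ for all $t$.*

**Proof.** Every variable belongs to exactly one cell. For a cell $c$, define a polytope $Q_c$ in its variables by non-negativity, the equations (2), and the following constraints. For every chain and every initial segment of the part of that chain in $c$, the sum must lie between the floor and the ceiling of its value at $y$.

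*Claim: $Q_c$ is integral.* Apart from non-negativity, every constraint bounds the sum of a set of variables by integers. The sets given by (2) for the small jobs are pairwise disjoint, and they are disjoint from the segments of the chains of large jobs. Together with these segments they form a laminar family. The same holds with small and large interchanged. The incidence matrix of a union of two laminar families is totally unimodular ([19], Chapter 41). This proves the claim.

Call a cell *open* if its current variables are not all integral. Starting from $y$, treat each window separately.

**Algorithm ROLES.** While the window has $q>0$ open cells, do the following.

1. Along $\prec$, divide the open cells into blocks of 18, leaving fewer than 18 over.
2. By index, divide the jobs of the open cells into groups of $18k$, leaving fewer than $18k$ over.
3. Apply Lemma 2.2 to the polytopes of the open cells. Preserve the sum of each of the eight chains over each block, and the sum of the $z_j$ over each group.

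There are at most $8q/18+q/18=q/2$ linear forms. So the algorithm stops after at most $1+\log k$ rounds.

An initial segment of a chain consists of cells that are not open, of complete blocks, and of initial parts of at most 36 further cells. By the definition of $Q_c$, the sum over each of these parts changes by at most 1 in a round. This gives (a).

In the same way, the sum of the $z_j$ over the jobs $j\ge t$ in the window of $t$ changes by at most $36k$ in a round, and by at most $k\Delta$ in total. For a complete window with $n'$ jobs, (2) implies

$$\sum_jz_j=\tfrac12\big(n'+\text{sum of the four leader chains}-\text{sum of the four follower chains}\big).$$

By (a) this changes by at most $4\Delta$. There are at most $k$ windows, and (b) follows. □

**Proof of Theorem 3.5.** Under $y'$, every job lies in exactly one local pair or has exactly one role. It remains to find partners for the followers.

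Consider one chain. Lay out its $y$-values as consecutive half-open intervals starting at 0, and do the same with its $y'$-values. Hand the $y$-mass at position $u\ge\Delta$ to the job that occupies position $u-\Delta$ under $y'$. By Lemma 3.6 (a) this job exists, and it receives mass at most 1. Moreover:

(i) The receiving job is not later in the chain than the giving job.

(ii) At most $\Delta$ of the $y$-mass is not handed over, and at most $2\Delta$ of the $y'$-mass receives nothing.

(iii) At most $2\Delta$ of the $y$-mass of any cell is handed to another cell.

For (i), apply Lemma 3.6 (a) to the segment ending with the giving job. For (ii), apply it to the whole chain. For (iii), let the cell begin at position $\sigma$ under $y$. Under $y'$ it begins no later than $\sigma+\Delta$, so only positions in $[\sigma,\sigma+2\Delta)$ can leave the cell.

Every non-local pair $B$ owns an interval of length $x_B$ in a chain of its leader, and another in a chain of its follower. Identify the two intervals by a translation. At each point where both receivers exist, replace the two jobs of $B$ by their receivers. We obtain a fractional matching between the far leaders and far followers of $y'$. In every window we also obtain one between the near leaders and near followers.

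All edges of these fractional matchings are batches. For far pairs, sizes do not increase by (i). A near pair of two small jobs remains a pair of small jobs. In any other near pair the cell of the large job strictly precedes the cell of the small job along $\prec$, and by (i) this remains true.

Call an edge *inverted* if its designated follower has a larger index than its designated leader. Receivers stay in their windows, so no far edge is inverted. By (i) and the order within cells, a near edge can be inverted only if one of its ends has changed its cell. By (iii), the inverted mass in a window is at most $4\cdot k\cdot2\Delta=8k\Delta$. By (ii), the uncovered mass of near followers is at most $2\cdot2\Delta+2\cdot\Delta=6\Delta$ in each window. That of the far followers is at most $6k\Delta$ in total.

By the integrality of minimum cost flows, a fractional bipartite matching of mass $\mu$ and inverted mass $\iota$ yields a matching with $\lfloor\mu\rfloor$ edges, at most $\iota$ of which are inverted. Apply this to each of our at most $k+1$ fractional matchings. Take the resulting pairs, the local pairs of $y'$, and all other jobs as singletons. At most $12k\Delta+k+1$ followers are unmatched.

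A batch that contains a job with index at least $t$ is of one of three kinds. It contains a job $j\ge t$ with $z_j(y')=1$, or it is an unmatched follower, or it is an inverted pair in the window of $t$. Hence

$$Z(t)\le Z_x(t)+5k\Delta+(12k\Delta+k+1)+8k\Delta=Z_x(t)+O(n^{1/3}\log n),$$

and Lemma 2.1 applies. □

Since $n\le2C_{opt}$, Theorem 1.1 (a) is now proved.

## 4 Non-Approximability

**Theorem 4.1** *Fix $m\ge2$ and $s\ge1$, and let $\alpha=\alpha(m,s)$. There are an NP-complete problem and a constant $d$ with the following property. From an instance $I$ of length $|I|\ge2$ and an integer $K\ge1$ one can construct, in time polynomial in $|I|$ and $K$, a scheduling instance and an integer $C$ with $K\le C\le K^{1/\alpha}|I|^d$ such that*

- *$C_{opt}=C$ if $I$ is a yes-instance;*
- *$C_{opt}>C+K$ if $I$ is a no-instance.*

This implies the rest of Theorem 1.1. For (b) let $0<\epsilon<\alpha$ and $K=|I|^{\lceil d/\epsilon\rceil}$. Then $C^{\alpha-\epsilon}\le K$, so an algorithm with the stated error would decide $I$ in polynomial time. For (c) choose $\delta>0$ such that the NP-complete problem cannot be solved in time $2^{O(|I|^\delta)}$, and put $K=2^{\lceil|I|^\delta\rceil}$. Then $C^\alpha\le K(\log C)^{d/\delta}$, so we may take $c=d/\delta$.

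All reductions use many copies of $I$. The point is to show that $K$ additional slots cannot help every copy.

### 4.1 Two Processors

We first observe that start times can bound the number of pairs that cross a given moment. Suppose that $n=2C$ jobs are distributed over *epochs* $1,\dots,E$. Cut $e$ separates the epochs before $e$ from the others, and it has an integer *capacity* $u_e\ge0$. A pair *crosses* a cut if it has one job on each side.

**Lemma 4.2** *Start times in $\{1,\dots,n\}$ can be computed such that the following holds for $m=2$.*

*(a) If the jobs can be partitioned into batches of size two with at most $u_e$ pairs crossing each cut $e$, then $C_{opt}=C$.*

*(b) If $C_{opt}\le C+K$, there is a partition into at most $C+K$ batches with at most $u_e+2K$ pairs crossing each cut $e$.*

**Proof.** Let $n_e$ be the number of jobs in the epochs $e,\dots,E$. Put $u_1=0$ and

$$U_e=\min_{f\le e}\lfloor(n_f+u_f)/2\rfloor.$$

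The jobs of epoch $e$ get the start time $C+1-U_e$. For a partition, let $Z_e$ be the number of batches meeting the epochs $e,\dots,E$, and let $c_e$ be the number of pairs crossing cut $e$. Then $2Z_e\ge n_e+c_e$, with equality if there are no singletons.

In (a) we get $Z_e\le U_e$, because $Z_e$ is non-increasing in $e$. Lemma 2.1 gives $C_{opt}\le C$, and $C_{opt}\ge n/2$ is trivial. In (b) take the batches of an optimal schedule. Those counted by $Z_e$ run at times between $C+1-U_e$ and $C+K$. Hence $Z_e\le U_e+K$ and $c_e\le u_e+2K$. □

We reduce from MONOTONE 3SAT, which is NP-complete [10]. The formula has $N$ variables and $M$ clauses. Every clause $\gamma$ has $1\le|\gamma|\le3$ literals, which are either all positive or all negative. With parameters $W$ and $G$ to be chosen later, put

$$D=N+3M,\qquad h=GD+K.$$

We make a *copy* $(w,g)$ of the formula for all $1\le w\le W$ and $1\le g\le G$.

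**Epochs.** The epochs form $W$ consecutive windows, each with a left and a right half. The left half of window $w$ has one spare epoch, and two consecutive epochs for every positive clause of every copy $(w,g)$. The right half is built in the same way from the negative clauses. The capacities are

- $0$ for a *border cut*, between two windows;
- $GN$ for a *middle cut*, between the halves of a window;
- $2h(|\gamma|-1)+GD$ for a *clause cut*, between the two epochs of a clause $\gamma$;
- $n$ for every other cut.

**Jobs.** The jobs are small or large, and they are arranged on *levels*. A *tooth* of a clause consists of two consecutive levels, each with one small and one large job. On the upper level the large job lies in the first epoch of the clause and the small job in the second. On the lower level it is the other way round.

Each copy $(w,g)$ has a *gadget* for every variable $v$. From top to bottom it consists of

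1. a level with one small job, the *head*, in the left spare epoch of window $w$;
2. $h$ consecutive teeth for each negative clause containing $v$ (the negative teeth);
3. $h$ consecutive teeth for each positive clause containing $v$ (the positive teeth);
4. a level with one large job, the *tail*, in the right spare epoch of window $w$.

Every gadget has equally many small and large jobs. Let $C$ be the total number of large jobs. Then $WG\le C\le2WGhD$.

A *mixed pair* is a batch with one small and one large job. The resource requirements, given below, will have three properties.

- **(R1)** Two large jobs never form a batch.
- **(R2)** In a mixed pair within a gadget, the small job is not below the large job.
- **(R3)** A small and a large job of one gadget do form a batch if the small job is not below the large job, except possibly when one lies in a negative tooth and the other in a positive tooth.

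**Lemma 4.3** *If the formula is satisfiable, then $C_{opt}=C$.*

**Proof.** Fix a satisfying assignment. In each gadget choose a descending *route* from the head to the tail. It visits all levels of the positive teeth if the variable is true, and all levels of the negative teeth otherwise. Pair the small job on each level of the route with the large job on the next level of the route. Pair the two jobs on every other level with each other. By (R3) all these pairs are batches.

No border cut is crossed, and every gadget crosses its middle cut exactly once. A pair on a route joins two different epochs only if it enters the tail or the first tooth of a clause. There are at most $GD$ such pairs in a window. A pair off the routes crosses only its own clause cut, and every false literal contributes $2h$ such pairs. So all capacities are respected, and Lemma 4.2 (a) applies. □

Now suppose that $C_{opt}\le C+K$, and fix a partition as in Lemma 4.2 (b). Call a job *loose* if it is not in a mixed pair. By (R1), at most $K$ batches contain no large job. Hence at most $2K$ small jobs, and equally many large jobs, are loose.

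Call a gadget *closed* if all its jobs lie in mixed pairs within the gadget. A closed gadget again has a route. Start at the head, go to its partner, then to the partner of the small job on that level, and so on. By (R2) the route descends strictly until it reaches the tail. On each level off the route the two jobs are paired with each other, as follows from (R2) by induction from the top.

Call a gadget *consistent* if it is closed and its route does not meet both a negative and a positive tooth.

**Lemma 4.4** *If all gadgets of some copy are consistent, then the formula is satisfiable.*

**Proof.** Make a variable true if and only if its route in this copy meets a positive tooth. If a clause $\gamma$ is false, no route meets any of its $h|\gamma|$ teeth. Its clause cut is then crossed by at least $2h|\gamma|$ pairs. Since $2h>GD+2K$, this exceeds the capacity by more than $2K$, a contradiction. □

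**Proof of Theorem 4.1 for $m=2$, $s=1$.** Take $W=G=14KN$. Then $C=O(K^3D^5)$.

For each pair $(g,v)$ reserve an interval of positive integers, called a *band*, with different bands disjoint. For every $w$, the gadget of $v$ in copy $(w,g)$ uses this band as its set of levels. A small job on level $\ell$ has size $1/2-\eta\ell$, and a large job has size $1/2+\eta\ell$. Here $1/\eta$ is four times the highest level. Properties (R1)–(R3) hold.

We count the gadgets that are not consistent. At most $2K$ pairs cross any border cut. Next consider the boundary between two consecutive bands. Every mixed pair across it has its small job above the boundary. There are equally many small and large jobs above the boundary. So the number of these pairs is at most the number of loose large jobs, which is at most $2K$.

A gadget that is not closed contains a loose job, or a job whose mixed pair joins two windows or two bands. The number $S$ of such gadgets therefore satisfies

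$$S\le4K+4K(W-1)+4K(GN-1)\le8KGN.$$

Let $S'$ be the number of closed gadgets that are not consistent. The route of every closed gadget crosses its middle cut. If the gadget is not consistent, the route goes from left to right, back to the left, and to the right again. Summing over all middle cuts gives

$$WGN-S+2S'\le W(GN+2K).$$

Hence $S'\le S/2+KW$ and

$$S+S'\le13KGN<G^2.$$

So one of the $G^2$ copies has only consistent gadgets. Lemmas 4.3 and 4.4 complete the proof. □

**Proof of Theorem 4.1 for $m=2$, $s\ge2$.** Take $G=1$ and $W=4K+1$. Then $C=O(K^2D^2)$. Only two resources are used.

Let $H$ be the largest number of levels in a gadget. Number the levels of each gadget from the bottom by $\ell=1,2,\dots$. A second numbering $\ell'$ is obtained by interchanging the block of negative teeth with the block of positive teeth, keeping the order within each block. Number the gadgets by $i=1,\dots,WN$, and give a job of gadget $i$ the vector

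$$\xi=\big(iH+\ell,\ (WN-i)H+\ell'\big).$$

Its requirements are $(\frac12,\frac12)-\eta\xi$ if it is small and $(\frac12,\frac12)+\eta\xi$ if it is large, where $1/\eta=4(WN+1)H$.

A small and a large job form a batch exactly if the vector of the small job dominates that of the large job. Thus (R1)–(R3) hold. No mixed pair joins two gadgets, and none joins a negative tooth to a positive tooth. Hence every gadget without a loose job is consistent. There are at most $4K<W$ loose jobs, so Lemma 4.4 applies to some copy. □

**Remark.** The same instances give integrality gaps without any complexity assumption. Take the unsatisfiable formula consisting of all positive and all negative clauses of size two on three variables. Average the two partitions that the proof of Lemma 4.3 associates with the all-true and the all-false assignment. The average respects every capacity, so $Z_e\le U_e+1/2$ in the notation of Lemma 4.2. Its value in (1) is therefore at most $C+1/2$. The additive gap is $\Omega(C^{1/3})$ for one resource and $\Omega(\sqrt C)$ for two, even over the convex hull of the matchings. In particular, the rounding in Theorem 3.2 is optimal up to a constant factor.

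### 4.2 Three or More Processors

We reduce from NUMERICAL 3-DIMENSIONAL MATCHING, which is NP-complete [10]. We are given three lists of $N$ integers from $\{1,\dots,T\}$, with total sum $NT$. The question is whether they can be split into $N$ triples of sum $T$, each with one number from every list.

We make a copy $(w,g)$ of the lists for all $1\le w\le W$ and $1\le g\le G$. The copies are kept apart by their start times and by strict convexity, an idea familiar from Behrend's construction [3]. Put

$$(\beta_1,\beta_2,\beta_3)=(11,12,14),\qquad(\kappa_1,\kappa_2,\kappa_3)=(1,1,-2),\qquad X=10G^2T.$$

A number $\nu$ in list $\tau$ of copy $(w,g)$ becomes a job with start time $(w-1)GN+1$. Its size $a$ and its *price* $\pi$ are

$$a=\beta_\tau X+\kappa_\tau g^2T+\nu,\qquad\pi=5G\beta_\tau+\kappa_\tau g.$$

Before scaling, the resource bound is $37X+T$. Put $\Pi=185G$ and $C=WGN$. There are $3C$ jobs, and their total price is $\Pi C$. Sizes are quadratic in $g$, but prices are only linear in $g$. This difference leads to the exponent $1/2$.

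**Lemma 4.5** *Every batch has at most three jobs and price at most $\Pi$. A batch of price $\Pi$ has one job from each list, its three jobs have the same $g$, and their numbers sum to at most $T$.*

**Proof.** All sizes are at least $11X$, so four jobs do not fit. Let $\beta$ be the sum of the $\beta_\tau$ in the batch. If $\beta\ge38$, the total size is at least $38X-6G^2T>37X+T$, which is impossible. If $\beta\le36$, the price is at most $183G<\Pi$.

The value $\beta=37$ arises only from one job of each list. In this case the resource constraint reads

$$(g_1^2+g_2^2-2g_3^2)\,T+\nu_1+\nu_2+\nu_3\le T.$$

The $\nu_i$ are positive, so the integer $g_1^2+g_2^2-2g_3^2$ is at most 0. By strict convexity $g_1+g_2\le2g_3$, with equality only if $g_1=g_2=g_3$. The price is $\Pi+g_1+g_2-2g_3$, and the lemma follows. □

Call a batch *good* if it has price $\Pi$ and its jobs have the same $w$. A good batch lies within one copy. If some copy meets only good batches, it is split into $N$ triples whose numbers sum to at most $T$, and hence to exactly $T$. Then we have a yes-instance.

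Conversely, for a yes-instance every copy splits into $N$ good batches. Those with first index $w$ can run at the times $(w-1)GN+1,\dots,wGN$. Since no batch has more than three jobs, $C_{opt}=C$.

It remains to show that in a schedule of length at most $C+K$ some copy meets only good batches.

**Proof of Theorem 4.1 for $m\ge3$, $s=1$.** Take $W=G=565K$, so that $C=O(K^2N)$. The schedule has at most $C+K$ batches. Their prices are integers, each at most $\Pi$, with sum $\Pi C$. So at most $\Pi K=185GK$ batches have price below $\Pi$.

For each $w\ge2$, the $3(W-w+1)GN$ jobs with first index at least $w$ run within the last $(W-w+1)GN+K$ of the slots $1,\dots,C+K$. These slots have room for at most $3K$ other jobs. Hence at most $3KW$ batches contain jobs with different first indices.

Altogether at most $188GK$ batches are not good. They meet at most $564GK<G^2$ copies. □

**Proof of Theorem 4.1 for $m\ge3$, $s\ge2$.** Take $W=1$ and $G=6K+1$, so that $C=O(KN)$. As in [22], a second resource turns an inequality into an equation. Its bound is $2\Pi$, and a job of price $\pi$ requires $\Pi-\pi$. Good batches remain feasible, and every batch with three jobs now has price at least $\Pi$ and is therefore good.

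If $3C$ jobs lie in at most $C+K$ batches, then at most $3K$ batches have fewer than three jobs. These batches meet at most $6K<G$ copies. □

## 5 Conclusion

(a) For two processors and one resource, the worst additive integrality gap of (1) lies between $\Omega(C_{opt}^{1/3})$ and $O(C_{opt}^{1/3}\log C_{opt})$. The logarithm comes from the number of rounds of Algorithm ROLES. We do not know whether it is necessary.

(b) For one resource and a growing number of processors, it is open whether the factor $\sqrt{\log m}$ in Theorem 3.3 can be removed.

(c) In our hard instances at most three jobs fit into a time slot. It remains to determine how the best additive error decreases as the resource bounds grow into the logarithmic range of [20, 21].
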